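# How Many Scores Is a Comparison Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Human judgements can be collected as numeric scores or as pairwise comparisons. Shah et al. asked which is better, and bounded the answer for one loss function and a fixed design. We answer the question for all ranking tasks and all adaptive algorithms at once. Under the Thurstone model, let $\sigma_c^2$ and $\sigma_o^2$ be the noise variances of a score and of a comparison. Comparisons are better for every ranking task if $\sigma_c^2>(\pi/2)\sigma_o^2$, and scores are better for every task if $\sigma_c^2<(\pi/8)\sigma_o^2$, provided the task needs more than polylogarithmically many measurements per item. Both constants are sharp, and the qualities need not be bounded. For squared error the exact threshold is $\pi/4$. Analogous results hold for the Bradley–Terry–Luce model. The main proofs are two online simulations, in which each kind of measurement manufactures the other. They also show that knowing the comparison model saves at most a factor of four on any ranking task.

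## 1 Introduction

Systems that rely on human judgement, from peer grading to the evaluation of language models, must decide what to ask. A *cardinal* query shows one item and requests a number. An *ordinal* query shows two items and asks which is better. A number says more than a bit, but people often compare more accurately and more quickly than they score.

Shah et al. [1, 2] documented this tradeoff experimentally and studied it through minimax squared error. They concluded that comparisons win when their noise is low enough. Three issues remain.

First, their bounds do not locate the threshold. For qualities in $[-B,B]$, the upper and lower bounds in [1] differ by a factor of $6250/\kappa^3$, where $\kappa=\Phi(2B/\sigma_o)(1-\Phi(2B/\sigma_o))$. Second, judgements are usually collected in order to select or sort items, and each such task could have its own answer. Third, their queries are fixed in advance, with adaptive schemes left to future work. This restriction matters, because a comparison is informative only when the two items are close.

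In this paper we compare the two kinds of measurement directly, by asking how many of one are needed to simulate the other. The idea comes from the comparison of experiments [3]. Here the simulation must work online, for many items, and with no bound on their qualities.

Comparisons cannot simulate scores outright, since they cannot measure a wide gap. We show that they can simulate Gaussian scores on a *stretched* scale, which preserves the order of the items and shrinks no small gap. This suffices for every ranking task. In the other direction, scores can simulate comparisons more cheaply than by taking signs of differences.

Together the simulations show that a comparison is worth between $\rho$ and $4\rho$ scores, for an explicit $\rho$ that depends only on the noise. Both ends are sharp, and for squared error the value is exactly $2\rho$.

## 2 Theoretical Comparison of Adaptive Cardinal and Ordinal Schemes

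There are $d\ge2$ items with unknown qualities $w\in\mathbb R^d$. Scoring item $i$ returns
$$y\sim N(w_i,\sigma_c^2).\tag{Cardinal}$$
Comparing $i$ with $j$ returns $y\in\{-1,1\}$, where
$$\mathbb P(y=1)=F\big((w_i-w_j)/\sigma_o\big).\tag{Ordinal}$$
The Thurstone model has $F=\Phi$, the standard Gaussian c.d.f. The Bradley–Terry–Luce (BTL) model has $F(x)=1/(1+e^{-x})$. Noise is independent across queries, and the noise levels are known. An algorithm with budget $n$ makes at most $n$ queries of one kind, each chosen using earlier answers and private randomness.

The relevant ratio of Fisher informations is
$$\rho:=4F'(0)^2\,\frac{\sigma_c^2}{\sigma_o^2}.$$
It equals $2\sigma_c^2/(\pi\sigma_o^2)$ under Thurstone and $\sigma_c^2/(4\sigma_o^2)$ under BTL.

For $0<H<\infty$, call $u\in\mathbb R^d$ an *$H$-stretch* of $w$ if
$$u_i-u_j\ \ge\ \min\{w_i-w_j,\,H\}\qquad\text{whenever }w_i\ge w_j .$$
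A *task* assigns to each $w\in\mathbb R^d$ a set $\mathcal A(w)$ of acceptable answers. It is a *ranking task* if, for some $H$, we have $\mathcal A(u)\subseteq\mathcal A(w)$ whenever $u$ is an $H$-stretch of $w$.

Examples include finding the top $k$ items, sorting with few inversions, and finding a maximum-weight spanning tree. One may allow a tolerance, as in finding an item within $\Delta$ of the best. One may also promise lower bounds on gaps, by accepting every answer when the promise fails.

Let $N_c(\delta)$ and $N_o(\delta)$ be the smallest positive cardinal and ordinal budgets with which a task can be solved with failure probability at most $\delta$ for every $w$.

**Theorem 1.** *Consider the Thurstone or BTL model.*

*(a) For every ranking task and all $\varepsilon,\delta\in(0,1/4]$,*
$$N_o(2\delta)\le(1+\varepsilon)\,\frac{N_c(\delta)}{\rho}+\Gamma(N_c(\delta)),\qquad N_c(2\delta)\le(1+\varepsilon)\,4\rho\,N_o(\delta)+\Gamma(N_o(\delta)).$$
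*Here $\Gamma(n)=C_\rho\, d\,(\varepsilon^{-1}\log(nd/\delta))^{C}$, where $C$ is absolute and $C_\rho$ depends only on $\rho$. The second inequality holds for every task.*

*(b) Both leading constants are sharp. For every $\varepsilon>0$ and each of the inequalities*
$$N_o(2\delta)\ge(1-\varepsilon)\,N_c(\delta)/\rho,\qquad N_c(2\delta)\ge(1-\varepsilon)\,4\rho\, N_o(\delta),$$
*there is a sequence of ranking tasks satisfying it, with $d$ and $\delta$ fixed and finite budgets tending to infinity.*

The overhead in the first inequality of (a) is optimal up to logarithmic factors. Sorting very widely separated items takes $d$ scores but $\Omega(d\log d)$ comparisons. That inequality also cannot hold for all tasks, since no finite number of comparisons estimates $w_1-w_2$ uniformly over $\mathbb R^2$.

We next return to the loss studied in [1]. Let $\mathfrak M_n$ be the minimax value of $\mathbb E\|\hat w-w\|_2^2$ over adaptive algorithms with budget $n$, for $w\in[-B,B]^d$ with $\mathbf 1^Tw=0$.

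**Theorem 2.** *Fix $B,\sigma_c,\sigma_o$, and let $d\to\infty$ and $n/(d\log d)\to\infty$. Under the Thurstone or BTL model,*
$$\frac{\mathfrak M_n(\mathrm{Cardinal})}{d}=(1+o(1))\frac{d\sigma_c^2}{n},\qquad \frac{\mathfrak M_n(\mathrm{Ordinal})}{d}=(1+o(1))\frac{d\sigma_c^2}{2\rho n}.$$

Thus adaptivity removes the dependence on $B$. The table summarizes both theorems when the overhead is negligible.

| Conclusion | Condition | Thurstone, $\sigma_c^2/\sigma_o^2$ | BTL, $\sigma_c^2/\sigma_o^2$ |
|---|---|---|---|
| Score, for every task | $\rho<1/4$ | $<\pi/8$ | $<1$ |
| Tie in squared error | $\rho=1/2$ | $\pi/4$ | $2$ |
| Compare, for every ranking task | $\rho>1$ | $>\pi/2$ | $>4$ |

For $1/4<\rho<1$, each scheme is strictly better on some ranking task. If a score takes time $t_c$ and a comparison takes time $t_o$, the same conclusions hold for total time with $\rho\, t_c/t_o$ in place of $\rho$.

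## 3 General Simulations and Model Considerations

Theorem 1(a) follows from two statements that involve no task. From now on we multiply all qualities and noise levels by $2F'(0)/\sigma_o$. A score then has variance $\rho$. Item $i$ beats item $j$ with probability $\psi(w_i-w_j)$, where $\psi(x)=\Phi(\sqrt{\pi/2}\,x)$ or $\psi(x)=1/(1+e^{-2x})$.

The first simulation works for a nonparametric class. In a *monotone model with parameter $K$*, a comparison has mean $\Theta(w_i,w_j)$, where $\Theta$ is continuously differentiable and
$$\Theta(x,y)=-\Theta(y,x),\qquad \max\{0,\,1-K(x-y)^2\}\le\partial_x\Theta(x,y)\le1.\tag{Monotone}$$
Thurstone and BTL satisfy this with $K=1$.

Below, $C$ depends only on $K$, and $L$ is any integer with $L\ge C\log\big(2nd(\rho+\rho^{-1})\big)$.

**Theorem 3.A (Scores from comparisons).** *For every $H$ there is a simulator that answers score queries using only comparisons, without knowing $\Theta$, and has the following property. Fix a monotone model with parameter $K$, a vector $w\in\mathbb R^d$, and a cardinal algorithm with budget $n$. A pilot phase of the simulator, together with $w$ and $\Theta$, determines a vector $u$. The simulated run can be coupled with a run that, given the pilot, receives true scores for $u$, so that with probability at least $1-e^{-L}$:*

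1. *$u$ is an $H$-stretch of $w$;*
2. *the two runs coincide;*
3. *for every $t\le n$, the first $t$ scores use at most $(1+C/L)\,t/\rho+dL^C$ comparisons.*

**Theorem 3.B (Comparisons from scores).** *There is a simulator that answers Thurstone or BTL queries using only scores and has the following property. For every $w\in\mathbb R^d$ and every ordinal algorithm with budget $n$, the simulated run can be coupled with a true run for $w$, so that with probability at least $1-e^{-L}$:*

1. *the two runs coincide;*
2. *for every $t\le n$, the first $t$ comparisons use at most $(1+C/L)\,4\rho t+(1+\rho)dL^C$ scores.*

**Proof Sketch.** **Scores from comparisons:** We select a ladder of anchor items and measure each item against nearby anchors. Using one anchor per item could reverse the order of two close items assigned to different anchors. We instead blend the anchors through a partition of unity. The resulting scale is exactly monotone, despite errors in the pilot, and can be estimated at nearly full Fisher efficiency. We then convert bounded unbiased estimates into Gaussian ones, with exponentially small error and an arbitrarily small increase in variance.

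**Comparisons from scores:** The same conversion, run backwards, produces coins whose bias is linear in one item's quality. It works in batches, whereas an algorithm may request each pair only once. We therefore stock coins per item and assemble each comparison from them. Cubic and higher Taylor terms of the link can be supplied cheaply. The quadratic term comes at no extra cost from mixing an AND of coins with an OR of coins, and log-concavity guarantees that the required mixture exists. ∎

Earlier reductions from comparisons to numeric feedback address particular objectives. Ailon et al. [4] and Saha and Gaillard [5] treat regret. Heckel et al. [6] rank by win rates against random opponents, which can shrink gaps by a factor of order $d$ when qualities are spread out. Goldberger and Rudi [7] study adaptive top-$k$ selection from comparisons and from ratings. Gao et al. [8] find the sharp squared-error constant for non-adaptive BTL sampling. To our knowledge, no earlier result gives sharp exchange rates that hold across tasks.

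Several ingredients have precedents. The factor $\pi/2$ is familiar from one-bit estimation of a single mean [9]. Anchors are used for ranking in [10], and summing local discriminations into a scale goes back to Fechner [11]. We use signed kernels, as do Lou et al. [12], along with the Poisson estimator [13] and ideas from Bernoulli factories [14]. Classical multinomial-to-Gaussian approximations [15] have polynomially small error, which is too large to sum over $d$ items with polylogarithmically many samples each.

We close this section with three consequences.

1. **Instance-dependent guarantees.** The cost bounds hold at all times. Suppose a cardinal algorithm solves a ranking task within $T\le n$ scores, with probability $1-\delta$, on every stretch of $w$. Then its simulation succeeds on $w$ within $(1+C/L)T/\rho+dL^C$ comparisons, with probability $1-\delta-e^{-L}$. Gap-dependent guarantees for Gaussian bandits therefore transfer without a new analysis.

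2. **An unknown comparison model.** Take an optimal algorithm for the known Thurstone model, and apply Theorem 3.B and then Theorem 3.A. For any ranking task, the result fails with probability at most $3\delta$ under *every* monotone model with parameter $K$. Its budget is $4(1+\varepsilon)N_o(\delta)$ plus a polylogarithmic amount per item. Heckel et al. [6] reached a related conclusion for arbitrary comparison matrices and one family of tasks, up to logarithmic and range-dependent factors.

3. **Workers of unequal ability.** Let each comparison be answered by an independently drawn Thurstone worker with noise level $\sigma\in(0,\infty]$, where $0<\mathbb E\sigma^{-3}<\infty$. After rescaling, this is a monotone model. Theorem 3.A applies with $1/\sigma_o=\mathbb E[1/\sigma]$.

## 4 Conclusion

Once both schemes may adapt, the task affects the value of a comparison by at most a factor of four across all ranking tasks. This gives a simple guideline: estimate the variance of scores and the slope of the comparison curve near a tie, and compute $\rho$. The task matters only when $\rho$ lies between $1/4$ and $1$.

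Our logarithmic exponents are large and have not been optimized. The theorems do not cover a constant number of judgements per item, or exponentially small error probabilities. The task attaining the value $\rho$ uses a wide range of qualities and depends on the item labels. We do not know whether $2\rho$ is the correct lower value for tasks that are symmetric in the items.

---

Appendix A collects standard facts, and Appendix B contains the proofs. Constants $c,C>0$ may change from line to line and depend at most on $K$, unless indicated.

## A Review of some Technical Results

### A.1 Concentration

Let $V_j$ be i.i.d. with $|V_j|\le b$ and $m\mathbb EV_1^2\le v$. Let $N$ be the integer $m$ or an independent Poisson variable of mean $m$. Bernstein's inequality states that
$$\mathbb P\Big(\Big|\sum_{j\le N}V_j-m\mathbb EV_1\Big|\ge t\Big)\le2e^{-t^2/(2v+2bt)}.$$

If instead $V_j\in[0,b]$ are adapted with conditional means at most $\mu$, then with probability at least $1-e^{-L^2}$,
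$$\sum_{j\le t}V_j\le(1+1/L)\mu t+bL^3\quad\text{for all }t.\tag{1}$$
This is the maximal inequality for the supermartingale $\exp\big(\sum_{j\le t}V_j/(Lb)-(e^{1/L}-1)\mu t/b\big)$.

### A.2 The van Trees inequality

Consider a regular model with parameter $\theta\in\mathbb R^k$ and Fisher matrix $I(\theta)$. For a smooth, compactly supported prior whose Fisher matrix has trace $J$, every estimator satisfies [16]
$$\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac{k^2}{\mathbb E\operatorname{tr}I(\theta)+J}.$$

### A.3 Brownian time

A $N(\mu,1/T)$ variable and a Brownian motion with drift $\mu$ observed for time $T$ can be generated from each other without knowing $\mu$, using a Brownian bridge. A score is thus equivalent to $1/\rho$ units of *time*.

### A.4 The two links

For both links, $\psi$ and $1-\psi$ are log-concave, and $\psi(-|x|)\le Ce^{-|x|}$. Moreover,
$$\psi'^2\le\psi(1-\psi),\qquad \frac{|\psi^{(k)}(x)|}{k!}\le\psi(x)(1-\psi(x))\,\big(C(1+|x|)\big)^k\quad(k\ge1).\tag{2}$$

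For BTL the first bound follows from $\psi'=2\psi(1-\psi)$. For Thurstone it follows from $(2\Phi(x)-1)^2\le1-e^{-x^2}$, which compares the Gaussian measures of a square and its circumscribed disc.

The second bound is Cauchy's estimate. Indeed, $|\psi'(x+\zeta)|\le C\psi'(x)$ for complex $|\zeta|\le1/(2+2|x|)$, and $\psi'\le C(1+|x|)\psi(1-\psi)$, by the Mills ratio bound in the Gaussian case.

## B Proofs

Call a quantity *negligible* if it is at most $Ce^{-cL^2}$. Our assumption makes $L$ large and gives $n,d,\rho,\rho^{-1}\le e^L$. A sum of $e^{O(L)}$ negligible quantities is negligible.

We first state three lemmas, which are proved at the end. Let $\varphi$ be the standard Gaussian density and $G$ a standard Gaussian variable. For real $a=(a_1,\dots,a_N)$ define the real polynomials
$$\Pi_a(\zeta)=\prod_{j\le N}(1+a_j\zeta),\qquad P_a(z)=\mathbb E_G\,\Pi_a(z+\mathrm iG).$$

**Lemma 4.** *Let $a_j$ be i.i.d. with $|a_j|\le b$ and $m\mathbb Ea_1^2\le1-2\varepsilon$, where $\varepsilon>0$. Let $N$ be the integer $m$ or an independent Poisson variable of mean $m$. Then*
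$$\mathbb E\int\varphi(z)\max\{-P_a(z),0\}\,dz\le C\varepsilon^{-1/2}e^{-c\varepsilon^4/b^2}.$$

**Lemma 5.** *Let $m\ge L^6b^2/v$. There is a procedure, depending only on $m,v,L$, with the following property. Given a Poisson$(m)$ number of independent copies of any $X$ with $|X|\le b$ and $\mathbb EX^2\le v$, its output is at negligible total variation distance from $N\big(\mathbb EX,\ v/((1-2/L)m)\big)$.*

**Lemma 6.** *Let $0<q<1$ and $0<|s|\le b\,q(1-q)$. Put*
$$J=\frac{s^2}{q(1-q)},\qquad m=\lceil L^6b^2/J\rceil,\qquad T=(1+4/L)mJ\le CL^6b^2.$$
*There is a procedure that observes a Brownian motion with unknown drift $|\xi|\le1/(Lb)$ for time $T$ and outputs $m$ bits at negligible total variation distance from independent Bernoulli$(q+s\xi)$ variables.*

### Proof of Theorem 1

**Upper bounds.** Run an optimal algorithm, of budget $n$, on the appropriate simulator with $L=\lceil C\varepsilon^{-1}\log(2nd(\rho+\rho^{-1})/\delta)\rceil$. Abort if the cost bound is exceeded. This adds at most $e^{-L}\le\delta$ to the failure probability. In the case of Theorem 3.A we also use $\mathcal A(u)\subseteq\mathcal A(w)$.

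**Sharpness of $4\rho$.** The task is to find the better of two items, promised that $|w_1-w_2|\ge\Delta$. Put $z_\delta=\Phi^{-1}(1-\delta)$ and let $\Delta\to0$. Majority vote and the central limit theorem give $N_o(\delta)\le(1+o(1))z_\delta^2/\Delta^2$.

For scores, consider $w=\pm(\Delta/2,-\Delta/2)$. After negating the scores of item 2, any algorithm sees i.i.d. $N(\pm\Delta/2,\rho)$ variables. The Neyman–Pearson lemma gives $N_c(2\delta)\ge4\rho z_{2\delta}^2/\Delta^2$. Finally, $z_{2\delta}/z_\delta\to1$ as $\delta\to0$.

**Sharpness of $\rho$.** We construct a task in which a comparison can rarely involve two useful items.

Fix a small $\varepsilon$ and $D=\lceil\varepsilon^{-3}\rceil$. Take a tree with $D+1$ levels in which the children of each internal node are indexed by $\{-1,1\}^m$. There are $m$ groups of items. Group $k$ contains a reference item $r_k$ and an item $(v,k)$ for each internal node $v$. The promise is that $|w_{v,k}-w_{r_k}|\ge\Delta$ always.

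Set $s_k(v)=\operatorname{sign}(w_{v,k}-w_{r_k})$. Let $v_1$ be the root and $v_{l+1}$ the child of $v_l$ indexed by $s(v_l)$. The task is to output the leaf $v_{D+1}$. This is a ranking task.

Write $N=m\log m/(2\Delta^2)$. Below, $o(1)$ refers to $\Delta\to0$ followed by $m\to\infty$.

*Scores.* Observe each reference for time $4\log m/(\varepsilon\Delta)^2$. This takes total time at most $8\varepsilon DN$, and with probability $1-o(1)$ it estimates every reference within $\varepsilon\Delta$.

Now walk down the tree. For each item at the current node, subtract its estimated reference from the drift. The remaining drift has the correct sign and magnitude at least $\Delta'=(1-\varepsilon)\Delta$. Take scores until the resulting motion leaves $(-b,b)$, where $b=(1+\varepsilon)\log m/(2\Delta')$, and record its sign.

Each sign is wrong with probability at most $e^{-2b\Delta'}=m^{-1-\varepsilon}$. Each duration is dominated by the first passage time above $b$ of the sampled motion with drift $\Delta'$. By Wald's identity and the law of large numbers, that time divided by $b/\Delta'$ tends to one in $L^1$. Summing over the $Dm$ items gives
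$$N_c(1/4)\le(1+O(\varepsilon)+o(1))\,\rho DN.\tag{3}$$

*Comparisons.* Suppose an algorithm with budget $n\le DN$ succeeds with probability at least $1/2$. Draw all signs independently and uniformly, and set $w_{v,k}=w_{r_k}+\Delta s_k(v)$. By sending the distances between references to infinity, we may assume that comparisons between groups have fixed outcomes.

Say that a node is *announced* as soon as $\lceil n/D^2\rceil$ comparisons have involved items of its subtree. Nodes on the output path are announced at the end, if not earlier. At most $2D^2+1$ nodes are announced on each level.

Fix $l\le D$ and let $\tau_l$ be the time at which $v_{l+1}$ is announced. Let $\Lambda_k(t)$ be the log-likelihood ratio of the first $t$ outcomes between the true signs and those with $s_k(v_l)$ flipped. This flip is an involution on sign configurations, and it preserves $v_l$. A change of measure therefore shows that
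$$\mathbb E\big[\mathbf 1\{\tau_l<\infty\}\,e^{-\Lambda_k(\tau_l)}\big]$$
is the probability of announcing the sibling of $v_{l+1}$ that differs from it in coordinate $k$ alone. The sum over $k$ is at most $2D^2+1$.

By Markov's inequality, outside an event of probability $o(1)$, finiteness of $\tau_l$ implies $\sum_ke^{-\Lambda_k(\tau_l)}\le\log m$. Jensen's inequality then gives
$$\sum_k\Lambda_k(\tau_l)\ge m\log(m/\log m).\tag{4}$$

The process $\sum_k\Lambda_k$ changes only at within-group comparisons involving an item of $v_l$, and each of these changes one term. Given the signs and the past, its increment has mean $(2+o(1))\Delta^2$ and variance $O(\Delta^2)$. By Doob's inequality, the martingale part stays below $m$ with probability $1-O(n\Delta^2/m^2)=1-o(1)$. Hence (4) requires $(1-o(1))N$ such comparisons by time $\tau_l$.

On success every $\tau_l$ is finite, so with positive probability this count holds at all $D$ levels. At each level discard the comparisons that also involve the subtree of $v_{l+1}$. There are at most $\lceil n/D^2\rceil$ of them, and the remaining sets are disjoint. Thus
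$$n\ge D\big((1-o(1))N-\lceil n/D^2\rceil\big),$$
and so $N_o(1/2)\ge(1-\varepsilon-o(1))DN$. Combine this with (3), fix a large $m$, let $\Delta\to0$, and rescale $\varepsilon$. ∎

### Proof of Theorem 2

Put $k=n/d$. In normalized units, the claimed risks per item are $\rho/k$ and $1/(2k)$.

**Lower bounds.** Fix $m$ and form $\lfloor d/m\rfloor$ blocks of $m$ items. Restrict $w$ to sum to zero on each block and to vanish elsewhere. Give the blocks independent copies of a fixed smooth prior supported in $[-B,B]^m$. The dimension is $(m-1)\lfloor d/m\rfloor$, and $J=O_{m,B}(d)$.

Fisher information adds over adaptive queries. A score contributes trace at most $1/\rho$, and by (2) a comparison contributes at most $2$. Apply the van Trees inequality, take the limit, and let $m\to\infty$.

**Upper bounds.** Sample means give the cardinal bound.

For comparisons, estimate a difference $x\in[-2B,2B]$ from $N$ repetitions by applying $\psi^{-1}$ to the win frequency and clipping to $[-3B,3B]$. Taylor expansion and Hoeffding's inequality give bias $O_B(1/N)$ and variance $(1+o(1))\psi(1-\psi)/(N\psi'^2)$, uniformly in $x$.

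Fix $\varepsilon$ and $m$. Form two independent estimates $w_i',w_i''$ of $w_i-w_1$, each from $\lfloor\varepsilon k\rfloor$ comparisons. Since $k/\log d\to\infty$, all $w_i'$ are accurate to $\varepsilon$ with probability $1-o(1/k)$.

Bin the $w_i'$ into intervals of length $\varepsilon$, and split each bin into groups of $m$. Only $O_{B,\varepsilon,m}(1)$ items are left over, and for these we use $w_i''$. Within each group $S$, compare every pair $N=\lfloor2(1-2\varepsilon)k/(m-1)\rfloor$ times to obtain estimates $\hat x_{ij}$, with $\hat x_{ii}=0$. The total budget is at most $n$. Set
$$\hat w_i=\frac1m\sum_{j\in S}(\hat x_{ij}+w_j'').$$

When the $w_i'$ are accurate, differences within a group are at most $3\varepsilon$. The conditional mean squared error of $\hat w_i$ for $w_i-w_1$ is then at most
$$(1+O(\varepsilon)+o(1))\frac{m-1}{m^2N}+\frac{C_B}{m\varepsilon k}+o(1/k).$$
The complementary event contributes $o(1/k)$, since all estimates are bounded. Centering $\hat w$ gives an estimate of $w$ with no larger total error. Let $m\to\infty$ and then $\varepsilon\to0$. ∎

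### Proof of Theorem 3.A

Put $h=1/L$ and $M=L^6$. A comparison of an item with itself is replaced by a fair coin.

**Pilot.** For each pair let $\hat\theta_{ij}=-\hat\theta_{ji}$ be an average of $L^{10}$ comparisons, collected only if needed, and let $\hat\theta_{ii}=0$. Except with negligible probability, $|\hat\theta_{ij}-\Theta(w_i,w_j)|\le h^4$ for all pairs. Fix pilot values with this property.

The model gives $|\Theta(x,y)-(x-y)|\le K|x-y|^3/3$. Together with monotonicity, this shows that every pair satisfies one of the following:
$$|\hat\theta_{ij}-(w_i-w_j)|\le Ch^3,\quad\text{or}\quad \hat\theta_{ij}\text{ and }w_i-w_j\text{ have the same sign and magnitudes above }20h.\tag{5}$$

**Anchors.** Maintain an ordered list of anchors, initially empty. For each item $i$, use binary search to find consecutive anchors $a,a'$ with $\hat\theta_{ia}\ge0>\hat\theta_{ia'}$, treating the two ends of the list as values $1$ and $-1$. If both magnitudes are at least $h$, insert $i$ between them and attach it to itself. Otherwise attach $i$ to an anchor for which the magnitude is below $h$.

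By (5), the final list is correctly ordered with gaps at least $0.9h$, and each item is within $1.1h$ of its anchor.

Let $\mathcal N_i$ consist of the anchors at most 30 places from the anchor of $i$, and collect $\hat\theta_{ia}$ for $a\in\mathcal N_i$. Every other anchor is more than $21h$ from $w_i$, on a known side. The pilot uses $O(dL^{11})$ comparisons.

**The scale.** Let $\beta(t)=\max\{0,1-|t|/(6h)\}$. For each anchor $a$ define
$$\chi_a(x)=\frac{\beta(x-w_a)}{\max\{\frac12,\sum_{a'}\beta(x-w_{a'})\}},\qquad g_a(t)=\int_0^t\frac{\beta(s)\,ds}{\max\{\frac12,\sum_{a'\in\mathcal N_a}\beta(s+\hat\theta_{aa'})\}}.$$
Then $\sum_a\chi_a\le1$, with equality on the set $\Omega$ of points within $3h$ of an anchor.

The simulator knows $g_a$. Its derivative takes values in $[0,1]$, vanishes outside $[-6h,6h]$, and is $C/h$-Lipschitz. By (5),
$$|g_a'(t)-\chi_a(w_a+t)|\le Ch^2.\tag{6}$$

Let $\bar Y_\theta$ be an average of $M$ independent signs with mean $\theta$. Define
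$$f_a(x)=\mathbb E\,g_a\big(\bar Y_{\Theta(x,w_a)}\big),\qquad f=\sum_af_a.$$
If $S$ is a sum of $M-1$ such signs, then
$$\frac{d}{d\theta}\mathbb E\,g_a(\bar Y_\theta)=\frac M2\,\mathbb E\Big[g_a\Big(\frac{S+1}M\Big)-g_a\Big(\frac{S-1}M\Big)\Big].$$
This is nonnegative and within $C/(h\sqrt M)$ of $g_a'(\theta)$.

Hence every $f_a$ is nondecreasing. By (6) and the lower bound on $\partial_x\Theta$, we also have $f_a'(x)\ge\chi_a(x)-C/L$ when $|x-w_a|\le6h$. Only boundedly many anchors are this close to $x$. We can therefore fix a known $\lambda=1+C/L$ such that $\lambda f'\ge1$ on $\Omega$.

Place a *cut* between consecutive anchors $a,a'$ whenever $\hat\theta_{a'a}>5h$. Let $k_i$ be the number of cuts below the anchor of $i$, and set
$$u_i=\lambda f(w_i)+Hk_i.$$

Suppose $w_i\ge w_j$. A cut has true width above $4.9h$, so $k_i\ge k_j$. If $k_i>k_j$, then $u_i-u_j\ge H$. If $k_i=k_j$, the intervening anchors have gaps at most $5.1h$. Then $[w_j,w_i]\subset\Omega$, and $u_i-u_j\ge w_i-w_j$. Thus $u$ is an $H$-stretch of $w$.

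**An efficient estimate.** Fix $i$. For $a\in\mathcal N_i$ define probabilities
$$q_a=\frac{g_a'(\hat\theta_{ia})+1/L}{Z}.$$
By (5) and (6), the normalizer satisfies $Z\le1+C/L$. Draw $a$ from $q$, compare $i$ with $a$ a further $M$ times, and let $\bar Y$ be the average. Put
$$X=\frac{g_a(\bar Y)-g_a(\hat\theta_{ia})}{q_a}.$$
Then $|X|\le24$ and
$$\mathbb EX=\sum_{a\in\mathcal N_i}\big(f_a(w_i)-g_a(\hat\theta_{ia})\big).$$
For $a\notin\mathcal N_i$, Hoeffding's inequality shows that $f_a(w_i)$ is negligibly far from $g_a(1)$ or $g_a(-1)$, according to the known side. So $\mathbb EX$ equals $f(w_i)$ up to a known constant and a negligible error.

Given $a$, the variable $V=\bar Y-\hat\theta_{ia}$ satisfies $\|V\|_2\le(1+1/L)M^{-1/2}$ and $\|V^2\|_2\le C/M$. Consequently,
$$\|g_a(\bar Y)-g_a(\hat\theta_{ia})\|_2\le g_a'(\hat\theta_{ia})\|V\|_2+\frac Ch\|V^2\|_2\le(1+1/L)\frac{Zq_a}{\sqrt M}.$$
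Squaring, dividing by $q_a$, and summing gives $\mathbb EX^2\le v:=(1+C/L)/M$.

**Producing scores.** Apply Lemma 5 to $X$ with $m=\lceil24^2L^6/v\rceil$. Add the known constant, multiply by $\lambda$, and add $Hk_i$. Up to negligible total variation error, this batch yields a Brownian motion with drift $u_i$ for time at least $(1-C/L)mM$. Except with negligible probability, it uses at most $(1+1/L)mM=O(L^{18})$ comparisons.

Given the pilot, we may regard the batches as independent, generated in advance, and paid for when opened. At most $n/\rho+1$ are needed per item, so all of them can be coupled with exact Brownian segments with negligible total error.

Answer each score query from the next $1/\rho$ units of that item's motion. Each item has at most one unfinished batch, which gives the cost bound. ∎

### Proof of Theorem 3.B

We measure cost in Brownian time.

**Pilot.** Observe each item for time $L^{20}$, and round its estimate to $\hat w_i\in L^{-9}\mathbb Z$. Except with negligible probability, every $\xi_i=w_i-\hat w_i$ has $|\xi_i|\le L^{-9}$. Fix such a pilot.

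For a query $(i,j)$, put $x=\hat w_i-\hat w_j$, $\xi=\xi_i-\xi_j$, and $p=\psi(x)$. We need a coin with success probability $\psi(x+\xi)$. If $|x|>L^2$, answer with the sign of $x$, at negligible error. Assume now that $|x|\le L^2$.

**Linear coins.** Suppose $|s|\le2L^7q(1-q)$. To flip a coin with probability $q+s\xi$, choose evenly between a coin with probability $q+2s\xi_i$ and one with probability $q-2s\xi_j$. Each involves one item, and can be stocked in batches by Lemma 6 with $b=4L^7$. The time charged per flip is
$$(1+4/L)\,\frac{4s^2}{q(1-q)}.\tag{7}$$
For now, treat the stocked coins as exact.

**Matching the link to second order.** Put $\alpha=\psi'(x)/(1-1/L)$. By (2), $\alpha\le CL^2p(1-p)$. Define
$$Q_\wedge(\xi)=p\Big(1+\frac{\alpha\xi}{Lp}\Big)^L,\qquad Q_\vee(\xi)=1-(1-p)\Big(1-\frac{\alpha\xi}{L(1-p)}\Big)^L.$$

To flip $Q_\wedge$, set
$$\lambda=\frac{\alpha}{Lp},\qquad \frac1{p_k}=1+k\,\frac{1-p}{Lp},\qquad q_k=\frac{p_k}{p_{k-1}}.$$
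Thus $p_0=1$ and $p_L=p$. Flip coins with probabilities $q_k(1+\lambda\xi)$ for $k=1,\dots,L$. Stop at the first failure, and report success if there is none.

These are admissible linear coins, because $1-q_k=p_k(1-p)/(Lp)\ge(1-p)/L$ and hence $\lambda/(1-q_k)\le CL^2$. Coin $k$ is reached with probability at most $(1+C/L)p_{k-1}$. Moreover,
$$\sum_{k=1}^Lp_{k-1}\frac{\lambda^2q_k}{1-q_k}=\lambda^2\sum_{k=1}^L\frac1{1/p_k-1/p_{k-1}}=\frac{\alpha^2}{p(1-p)}.$$
By (2) and (7), the expected charge is at most $4+C/L$. Exchanging success and failure gives the same bound for $Q_\vee$.

Both polynomials have value $p$ and derivative $\alpha$ at zero. Log-concavity of $\psi$ and $1-\psi$ gives
$$(1-1/L)Q_\vee''(0)=-\frac{\psi'(x)^2}{1-p}\ \le\ \psi''(x)\ \le\ \frac{\psi'(x)^2}{p}=(1-1/L)Q_\wedge''(0).$$
Some known convex combination $Q$ of the two therefore satisfies
$$\psi(x+\xi)=(1-1/L)Q(\xi)+\frac pL+\sum_{k\ge3}\gamma_k\xi^k,\qquad|\gamma_k|\le p(1-p)(CL^2)^k.\tag{8}$$
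The coefficient bound follows from (2) and the binomial theorem.

**The remainder.** Let $r_k=2|\gamma_k|L^{-7k}$ for $3\le k\le L^2$, and let $r=\sum_kr_k\le Cp(1-p)L^{-15}$. Answer the query as follows.

- With probability $1-1/L$, flip $Q$.
- With probability $r_k$, multiply $k$ independent signs of mean $L^7\xi$, and report success if the product has the sign of $\gamma_k$.
- With probability $p/L-r/2$, report success.
- With probability $(1-p)/L-r/2$, report failure.

These probabilities are nonnegative and sum to one. The signs are admissible linear coins, and branch $k$ contributes $r_k/2+\gamma_k\xi^k$ to the success probability. The total therefore equals (8), apart from the negligible terms with $k>L^2$. The expected charge for the signs is at most $C\sum_kkr_kL^{14}\le C/L$.

**Total cost.** Given the past, each query has expected charge at most $4+C/L$, and its charge never exceeds $CL^{16}$. By (1), except with negligible probability, the first $t$ queries are charged at most $(4+C/L)t+L^C$, for every $t$.

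The value $x$ ranges over $O(L^{11})$ grid points, so each item needs $O(L^{12})$ types of coin. Each type has at most one unfinished batch, of time $O(L^{20})$. The pilot and the unused coins thus cost at most $dL^C$.

Every batch uses a fresh Brownian segment, and at most $nL^2$ batches of any stock are opened. All stocks can therefore be coupled with exact independent coins with negligible total error. Multiplying time by $\rho$, and rounding up once per item, gives the number of scores. ∎

### Proof of Lemma 4

Shifting the contour in the definition of $P_a$ gives, for any real $t$,
$$\varphi(z)P_a(z)=\frac1{2\pi}\int e^{\zeta^2/2-z\zeta}\,\Pi_a(\zeta)\,dy,\qquad\zeta=t+\mathrm iy.\tag{9}$$

Let $A=m\mathbb Ea_1$. For either choice of $N$,
$$\mathbb E|\Pi_a(\zeta)|^2\le\exp\big(2At+(1-2\varepsilon)|\zeta|^2\big).$$
Minkowski's inequality in (9), with $t=(z-A)/2$, yields
$$\|\varphi(z)P_a(z)\|_2\le C\varepsilon^{-1/2}e^{-(z-A)^2/4}.\tag{10}$$

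Put $R=\varepsilon^2/(48b)$. If $R<1$, the lemma follows from (10). Otherwise, Bernstein's inequality shows that the event
$$\mathcal E=\Big\{\sum_ja_j^2\le1-\varepsilon,\quad\Big|\sum_ja_j-A\Big|\le R\Big\}$$
fails with probability at most $4e^{-cR^2}$. We claim that $P_a(z)>0$ on $\mathcal E$ whenever $|z-A|\le R$. The lemma then follows by integrating (10), using Cauchy–Schwarz on $\mathcal E^c$ for these values of $z$.

To prove the claim, consider
$$\Psi(t)=t-z+\sum_j\frac{a_j}{1+a_jt}.$$
We have $|\Psi(0)|\le2R$. For $|t|\le\varepsilon/(4b)$,
$$\Psi'(t)\ge1-\frac{1-\varepsilon}{(1-\varepsilon/4)^2}\ge\frac\varepsilon2.$$
Since $4R/\varepsilon<\varepsilon/(4b)$, there is a zero $t$ in this interval.

Put $\tilde a_j=a_j/(1+a_jt)$, so that $|\tilde a_j|\le2b$ and $\sum_j\tilde a_j^2\le1-\varepsilon/2$. At this $t$, expression (9) is a positive multiple of
$$\int e^{-y^2/2}\prod_j(1+\mathrm i\tilde a_jy)\,e^{-\mathrm i\tilde a_jy}\,dy.$$
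The modulus of the integrand lies between $e^{-y^2/2}$ and $e^{-\varepsilon y^2/4}$. Its argument is $\sum_j(\arctan(\tilde a_jy)-\tilde a_jy)$, of magnitude at most $2b|y|^3/3$. Since $\cos\vartheta\ge1-|\vartheta|$, the integral is at least
$$\sqrt{2\pi}-\frac{2b}3\int|y|^3e^{-\varepsilon y^2/4}\,dy=\sqrt{2\pi}-\frac{32b}{3\varepsilon^2}>0,$$
where we used $b\le\varepsilon^2/48$. ∎

### Proof of Lemma 5

We use two observations. First, rotational symmetry of the planar Gaussian gives
$$\int\varphi(z-\mu)P_a(z)\,dz=\Pi_a(\mu).\tag{11}$$
Second, a signed measure of total mass one and negative mass $\nu$ is within total variation distance $\nu$ of its normalized positive part. So if a random signed measure of mass one has a target law as its mean, sampling from its normalized positive part reaches that target with error at most $\mathbb E\nu$.

Put $\lambda^2=(1-2/L)/(mv)$ and $a_j=\lambda X_j$. By (11), the signed density $\varphi P_a$ has mass one. Since the sample size is Poisson, $\mathbb E\Pi_a(\zeta)=e^{m\lambda\zeta\mathbb EX}$. Taking expectations in (9) at $t=0$ gives
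$$\mathbb E[\varphi(z)P_a(z)]=\varphi(z-m\lambda\mathbb EX).$$

We have $|a_j|\le L^{-3}$, so Lemma 4 with $\varepsilon=1/L$ makes the expected negative mass negligible. Sample $z$ from the normalized positive part and output $z/(m\lambda)$. ∎

### Proof of Lemma 6

The Brownian motion provides $Z\sim N(\mu,1)$ with $\mu=\xi\sqrt T$. Let $\mathbb P_\xi$ be the target law on $\{0,1\}^m$. For a bit string $y$, set $a_j=s/(q\sqrt T)$ if $y_j=1$, and $a_j=-s/((1-q)\sqrt T)$ otherwise. Then $\mathbb P_\xi(y)=\mathbb P_0(y)\Pi_a(\mu)$.

Consider the signed measure $y\mapsto\mathbb P_0(y)P_a(Z)$, which can be formed without knowing $\xi$. It has mass one, because the $a_j$ are independent and centered under $\mathbb P_0$. By (11), its mean is $\mathbb P_\xi$.

To bound its negative mass, put $\tilde a_j=a_j/(1+a_j\mu)$. Then
$$\mathbb P_0(y)P_a(Z)=\mathbb P_\xi(y)\,P_{\tilde a}(Z-\mu).$$
The expected negative mass is therefore the quantity in Lemma 4 for $\tilde a$ under $\mathbb P_\xi$. Since $|a_j\mu|\le1/L$, we have $|\tilde a_j|\le2L^{-3}$ and
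$$m\,\mathbb E_\xi\tilde a_1^2=m\,\mathbb E_0\frac{a_1^2}{1+a_1\mu}\le\frac{mJ}{T(1-1/L)}\le1-\frac2L.$$
This mass is negligible, and sampling from the normalized positive part completes the proof. ∎
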